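# On the Largest Minimum Description Length Complexity of Combined Multinomial Processing Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Multinomial processing tree (MPT) models are built by attaching trees to one another, and the parts usually share parameters. Wu, Myung and Batchelder (2010) bounded the minimum description length complexity of such combinations. Their bounds either exclude shared parameters or charge them once for every distinct tree in which they occur. We prove a finite-sample bound that charges each parameter of the attached trees once, and we show that it is optimal. For $N\ge S$ observations, the largest increase in normalized maximum likelihood complexity caused by attaching trees with $S$ distinct parameters and at most $\kappa S$ leaves ($\kappa\ge3$) is

$$\frac S2\ln\frac{N}{2\pi S}+S\ln(4\ln\kappa)+O(S),$$

with an absolute implied constant and no identifiability assumption. The remainder is $o(S)$ when $S$, $\kappa$ and $N/S$ tend to infinity at arbitrary rates. For one parameter, the exact constant is $3.7200\ldots$ in place of $4$. The same formulas give the largest complexity of a single tree of given size, under both normalized maximum likelihood and its Fisher information approximation.

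## Introduction

MPT models describe categorical responses as the outcomes of sequences of latent cognitive events (Batchelder & Riefer, 1999). Two such models with equally many parameters can differ in flexibility, because they arrange and reuse their parameters differently. Minimum description length (MDL) measures this difference through the normalized maximum likelihood complexity $C_{\rm NML}$ (Shtarkov, 1987) and its Fisher information approximation $C_{\rm FIA}$ (Rissanen, 1996).

Wu, Myung and Batchelder (2010), hereafter WMB, studied what happens to these measures when trees are combined. Let $\mathcal C$ be obtained by replacing categories of a model $\mathcal A$ with copies of trees $\mathcal B_1,\dots,\mathcal B_K$, where $\mathcal B_k$ has $S_k$ parameters. For disjoint parameter sets and $S=\sum S_k$, their Proposition 5 gives

$$C_{{\rm FIA},\mathcal C}(N)\le C_{{\rm FIA},\mathcal A}(N)+\sum_kC_{{\rm FIA},k}(N)-\frac12\sum_kS_k\ln\frac S{S_k}.\tag{1}$$

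Their Proposition 6 permits shared parameters and gives

$$C_{{\rm NML},\mathcal C}(N)\le C_{{\rm NML},\mathcal A}(N)+\max_{\sum N_k=N}\sum_kC_{{\rm NML},k}(N_k).\tag{2}$$

In the other direction, their Proposition 8 shows that stacking a tree on itself $d$ times raises $C_{\rm FIA}$ by $\frac S2\ln d$. In terms of the number $n$ of leaves, this is $\frac S2\ln\ln n$ plus a constant.

These results leave a gap when parameters are shared. If $K$ different trees use the same $S$ parameters, the sum in (2) can grow like $\frac{KS}2\ln N$, whereas the correct order is $\frac S2\ln N$. Inequality (1) can fail altogether. For example, let $\mathcal B_1$ report one trial of $\theta_1$ with probability $1-\epsilon$ and one trial of $\theta_2$ otherwise, and let $\mathcal B_2$ do the reverse. Both have $C_{\rm FIA}\to-\infty$ as $\epsilon\to0$, yet the complexity of the tree that chooses between them with equal probability does not depend on $\epsilon$.

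We bound the increase in complexity by the size of the attached trees instead. The bound holds for the exact measure $C_{\rm NML}$, allows arbitrary sharing, does not grow with $K$, and incorporates the discount in (1). We also construct trees that attain it. In particular, for fixed $S$ the largest contribution of functional form is $S\ln\ln n+O(1)$, twice that of the stacking construction.

Later work on MPT complexity has treated numerical evaluation (Klauer & Kellen, 2015) and the unreliability of $C_{\rm FIA}$ in small samples (Heck, Moshagen & Erdfelder, 2014). Precise asymptotics are known for the unconstrained multinomial model, which corresponds to a tree that never reuses a parameter (Xie & Barron, 2000; Szpankowski & Weinberger, 2012). Reusing parameters amounts to sequential sampling, where the Fisher information depends on the stopping rule (Sun & Berger, 2008). Iterated logarithms occur in the analysis of universal parsing trees (Iri & Kosut, 2017). The closest precedent for our lower bounds is the calculation of de Rooij and Grünwald (2006), by which the geometric family with mean at most $\mu$ has a complexity term $\ln\ln\mu+O(1)$. That calculation suggests the order attainable with one parameter. To our knowledge, the matching upper bound for all trees, its uniformity in $N$ and $S$, and the optimal constants are new.

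The next section fixes notation. We then prove the upper bound, construct the extremal trees, and determine the largest complexity. A short section on computation precedes the conclusions. Three lemmas are proved in the Appendix.

## BMPT Models and MDL

*Definitions*

A binary MPT (BMPT) model is a finite rooted tree in which every nonterminal node has an upper and a lower child. Each nonterminal node carries a constant in $(0,1)$ or one of the free parameters $\theta_1,\dots,\theta_S\in(0,1)$. This label is the probability of moving to the upper child. A parameter may label many nodes. Leaves are grouped into categories, and only the category is observed.

**Definition 1** (resolved). *A BMPT model is resolved if each leaf is a category of its own.*

**Definition 2** (load). *Suppose trees $\mathcal B_1,\dots,\mathcal B_K$ have $n_1,\dots,n_K$ leaves and use $S\ge1$ distinct parameters between them. They have load at most $\kappa$ if $\sum_{k:\,n_k>\kappa}n_k\le\kappa S$.*

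This condition holds if there are at most $\kappa S$ leaves in total. It also holds, for any $K$, if every tree has at most $\kappa$ leaves.

*Minimum Description Length*

For a model with category probabilities $p_j(\theta)$ and Fisher information matrix $\mathbf I(\theta)$, put

$$Z(N)=\sum_{j_1,\dots,j_N}\sup_\theta\prod_{i=1}^Np_{j_i}(\theta),\qquad V=\int\sqrt{|\mathbf I(\theta)|}\,d\theta .$$

Then $C_{\rm NML}(N)=\ln Z(N)$ and, for identified models, $C_{\rm FIA}(N)=\frac S2\ln\frac N{2\pi}+\ln V$.

The supremum of a sum is at most the sum of the suprema. Hence $Z$ is nondecreasing in $N$ and does not decrease when categories are split. Splitting does not decrease $|\mathbf I|$ either (WMB, Proposition 3). Upper bounds therefore need to be proved only for resolved models, which are always identified.

In a resolved model, let $a_s$ and $b_s$ count the upper and lower steps of one path at nodes labeled $\theta_s$. Let $A_s$ and $B_s$ be their totals over a sample $y$. The sample has probability $c_y\prod_s\theta_s^{A_s}(1-\theta_s)^{B_s}$ with $c_y$ constant, so

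$$Z(N)=\sum_yc_y\prod_sg(A_s,B_s),\qquad g(A,B)=\frac{A^AB^B}{(A+B)^{A+B}},\tag{3}$$

where $0^0=1$.

We often use the coordinates $x_s=\ln\{\theta_s/(1-\theta_s)\}$. Put $\rho(a,b)=ab/(a+b)$ and $\rho(0,0)=0$. This function is concave and homogeneous of degree one, hence superadditive. Since $Ea_s=\theta_sE(a_s+b_s)$, the information matrix in the coordinates $x$ is diagonal with entries

$$I_s=\theta_s(1-\theta_s)E(a_s+b_s)=\rho(Ea_s,Eb_s).\tag{4}$$

We write $h(p)=-p\ln p-(1-p)\ln(1-p)$. The letters $C$ and $c$ without subscripts denote positive absolute constants that may change from line to line.

## Theoretical Investigation of the Largest Complexity

All results in this section are expressed through

$$F(N,S,\kappa)=\frac S2\ln\frac N{2\pi S}+S\ln(4\ln\kappa).$$

*Effects of Combining Trees with Shared Parameters*

**Proposition 1.** *Let $\mathcal B_1,\dots,\mathcal B_K$ use $S$ distinct parameters and have load at most $\kappa$, where $\kappa\ge3$. Let $\mathcal C$ be obtained from any BMPT model $\mathcal A$ by replacing categories with copies of these trees. Parameters and categories may be shared in any way. Then for all $N\ge S$,*

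$$C_{{\rm NML},\mathcal C}(N)\le C_{{\rm NML},\mathcal A}(N)+F(N,S,\kappa)+CS\left\{(\ln\kappa)^{-1/4}+(S/N)^{1/4}\right\}.\tag{5}$$

*Moreover, every identified BMPT model with $S$ parameters and at most $\kappa S$ leaves satisfies, for all $N$,*

$$C_{\rm FIA}(N)\le F(N,S,\kappa)+CS(\ln\kappa)^{-1/4}.\tag{6}$$

The proof cuts the trees into pieces with slightly more than $\kappa$ nodes. The traffic between pieces can be described approximately at negligible cost. Within the last piece it visits, an observation has entropy at most about $\ln\kappa$, which the $S$ parameters must divide among themselves.

*Proof.* Regard an unreplaced category as carrying a tree with one leaf. Split categories so that an observation reveals both the category of $\mathcal A$ and the leaf of the attached tree. Maximizing the two factors of the likelihood separately gives

$$Z_{\mathcal C}(N)\le Z_{\mathcal A}(N)\max_{k_1,\dots,k_N}Z^*,$$

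where $Z^*$ is the sum (3) for $N$ independent paths, the $i$th drawn from $\mathcal B_{k_i}$. Fix $k_1,\dots,k_N$ and set

$$\lambda=\ln\kappa,\qquad n=\kappa S,\qquad m=\lceil\kappa\lambda^2\rceil,\qquad\delta=\lambda^{-1/4},\qquad u=N\lambda/S .$$

Then $\lambda\ge1$, $u\ge1$ and $\ln m\le\lambda+C\sqrt\lambda$.

We first sort the samples into a small number of classes. Mark each $\mathcal B_k$ as in Lemma 3. A tree with at most $\kappa$ leaves is marked only at its root. By Definition 2, there are $L\le2n/m$ nonroot marks altogether, and their links contain at most $2n$ edges.

List the nonroot marks tree by tree in depth-first order. Let $G_j$ be the number of observations whose last marked node is among the first $j$ in the list, with $G_0=0$. Call $z=(\lfloor nG_j/N\rfloor)_{j\le L}$ the *pattern* of the sample. It is a nondecreasing sequence, so there are at most $\binom{\lfloor n\rfloor+L}{L}$ patterns. Since $L\ln\{e(1+n/L)\}$ increases with $L$, the logarithm of their number is at most

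$$\frac{2n}m\ln\{e(1+m/2)\}\le CS/\lambda.\tag{7}$$

Let $r_v$ be the number of paths through a nonroot mark $v$. The marks in the subtree rooted at $v$ are consecutive in the list, so $r_v$ is a difference of two of the $G_j$. Among samples with pattern $z$, it therefore exceeds its minimum $r_v(z)$ by at most $2N/n$.

Let $\alpha_s(z)$ and $\beta_s(z)$ count the upper and lower $\theta_s$ steps made when the link of each $v$ is traversed $r_v(z)$ times. For a sample with pattern $z$, write

$$A_s=\alpha_s(z)+A_s',\qquad B_s=\beta_s(z)+B_s'.$$

The remainders $A'_s,B'_s$ are nonnegative. They count steps made after the last marked nodes of the paths, together with at most $(2N/n)(2n)=4N$ other steps over all $s$.

Apply Lemma 2 to each factor of (3). It supplies measures $\mu_{s,z}$ of mass at most $W$ such that

$$Z^*\le\sum_z\int E_\theta\left[1\{\text{pattern is }z\}\prod_s\frac{u+Y_s}{2u}\right]\prod_s\mu_{s,z}(d\theta_s),\tag{8}$$

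where

$$Y_s=(A_s'+B_s'+1)\{h(\theta_s)+1/m\}+\delta\{A_s'(1-\theta_s)+B_s'\theta_s\}.$$

Let $Y^{(i)}$ be the cost of path $i$ after its last mark, as defined in Lemma 3. Each step costs less than 3, so

$$\sum_sY_s\le\sum_iY^{(i)}+12N+2S\le\sum_iY^{(i)}+14N .$$

For every $\theta$, the $Y^{(i)}$ are independent. By Lemma 3, their moments are at most those of an exponential variable with mean $H=(1+\delta)\ln(2m)+9$. Expanding the power and comparing with a gamma variable gives

$$E_\theta\Big(\sum_iY^{(i)}\Big)^S\le H^SN(N+1)\cdots(N+S-1)\le\{(N+S)H\}^S .$$

By the arithmetic–geometric mean inequality and Minkowski's inequality, each expectation in (8) is therefore at most

$$\left\{\frac12+\frac{(N+S)H+14N}{2N\lambda}\right\}^S\le(1+C\epsilon)^S,\qquad\epsilon=\lambda^{-1/4}+(S/N)^{1/4}.$$

Substituting $m$, $u$ and $\delta$ in Lemma 2 gives

$$W\le4\lambda\sqrt{\frac N{2\pi S}}\,(1+C\epsilon).$$

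With (7) and (8), we obtain $\ln Z^*\le F(N,S,\kappa)+CS\epsilon$, which proves (5).

For (6), resolve the model and apply (5) with $\mathcal A$ a single category. Let $N\to\infty$ and use Lemma 1(b). $\square$

Two remarks relate this bound to (1) and (2). First, when $S=\sum S_k$,

$$F(N,S,\kappa)=\sum_kF(N,S_k,\kappa)-\frac12\sum_kS_k\ln(S/S_k).$$

Thus $F$ contains the discount in (1), now at finite sample size and with sharing allowed. Second, if $\mathcal A$ has parameters in common with the attached trees, one can apply (5) to $\mathcal C$ itself, attached to a single category. Every parameter of the whole model is then counted once.

*Trees of Large Complexity*

An event of probability $n^{-t}$ can be waited for at the price of multiplying the number of leaves by about $n^t$. A tree with $n$ leaves can therefore observe several rare events, provided that their exponents sum to less than one. The difficulty is that the tree must be fixed without knowing the exponents.

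The construction below uses random time limits to imitate the stick-breaking scheme of the Poisson–Dirichlet law with parameters $(\frac12,\frac12)$. Identity (10) in the proof expresses the known invariance of that scheme under size-biased permutation (Perman, Pitman & Yor, 1992; Pitman, 1996), and we verify it directly. Put

$$\gamma=\int_0^1\sqrt{\lfloor1/t\rfloor}\,dt=\sum_{k\ge1}\frac1{\sqrt k\,(k+1)}=1.8600\ldots,$$

a number known as the Theodorus constant.

**Proposition 2.** *For each $S$ there are a constant $c_S$ and, for all large $n$, resolved trees $\mathcal P_{S,n}$ with $S$ parameters and at most $n$ leaves, such that*

$$\liminf_{n\to\infty}\frac{\sqrt S\,V^{1/S}}{\ln n}\ge c_S,\qquad\liminf_{n,N\to\infty}\sqrt{\frac{2\pi S}N}\,\frac{Z(N)^{1/S}}{\ln n}\ge c_S .$$

*Here $n$ and $N$ may grow at arbitrary rates. The constants satisfy $c_1=2\gamma$ and $\liminf_{S\to\infty}c_S\ge4$.*

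*Proof.* We describe the tree as a random procedure, with a separate leaf for every complete history. Passing a node labeled $\theta_s$ is called tossing coin $s$. All other random choices use constant nodes.

Fix an integer $D$. Start with budget $R=D$ and round number $j=1$, and perform $\lfloor\sqrt D\rfloor$ *probes*, each as follows.

1. Choose $s$ uniformly from $\{1,\dots,S\}$. Independently choose $d\in\{0,\dots,R\}$ with $P(d\ge i)=\{1-i/(R+1)\}^{(j-1)/2}$ for $0\le i\le R$.
2. Toss coin $s$ until an outcome differs from the first one, or until $2^d$ tosses have been made.
3. If a different outcome appears at toss $\tau$, the probe succeeds. Subtract the charge $\lceil\log_2\tau\rceil$ from $R$ and increase $j$ by one. Otherwise the charge is zero, and $R$ and $j$ are unchanged.

In one probe, the coin, the limit $d$ and the charge $i$ have at most $S(D+1)^2$ joint values. Each value is compatible with at most $2^{i+1}$ toss sequences. The charges sum to at most $D$, so the number of leaves is at most

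$$\{2S(D+1)^2\}^{\sqrt D}\,2^D.$$

Let $\mathcal P_{S,n}$ use the largest $D$ for which this is at most $n$. For fixed $S$, we have $D\ln2\sim\ln n$.

Next we identify the behavior of this tree as $D\to\infty$. Fix $t\in(0,1)^S$ and any signs, and let $x_s=\pm t_sD\ln2$. For unlimited tossing of coin $s$, $(\log_2\tau)/D\to t_s$ in probability.

Put $w_j(r)=r^{(j-1)/2}$ for $r>0$ and $w_j(r)=0$ otherwise. Define a *limit process* starting at $r_0=1$. In round $j$ it selects $s$ with probability proportional to $w_j(r_{j-1}-t_s)$ and sets $r_j=r_{j-1}-t_s$. It stops if all weights vanish. Let $k_s^J(t)$ be the expected number of selections of $s$ in the first $J$ rounds, and let $k_s=\lim_Jk_s^J$. The first round alone gives $k_s^J\ge1/S$.

If $R/D\to r>0$, a probe of coin $s$ in round $j$ succeeds with probability tending to $w_j(r-t_s)/w_j(r)$. (In round 1, $r=1$.) Failures do not change the state, and the number of available probes tends to infinity. By induction on its length, every finite selection sequence with positive probability in the limit process has that limiting probability as the initial sequence of successful probes. The corresponding values of $(\log_2\tau)/D$ tend in probability to the selected $t_s$.

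Let $\xi_s$ be the sum of $\rho(1,\tau-1)=1-1/\tau$ over those of the first $J$ successful probes that use coin $s$. By superadditivity and the preceding paragraph,

$$0\le\xi_s\le J,\qquad\rho(a_s,b_s)\ge\xi_s,\qquad\liminf_{D\to\infty}E\xi_s\ge k_s^J(t).$$

Concavity and (4) give $I_s\ge E\xi_s$. Also, $\rho(A_s,B_s)/N$ is at least the average of $N$ independent copies of $\xi_s$, and this average has variance at most $J^2/N$. The function $\Phi$ of Lemma 1 is increasing, so

$$\liminf_{D,N\to\infty}(2\pi/N)^{S/2}\,E\prod_s\Phi(\rho(A_s,B_s))\ge\prod_s\sqrt{k_s^J(t)} .$$

Let $J\to\infty$, and integrate over $t$ for all $2^S$ choices of signs. The Jacobian is $(D\ln2)^S$. Fatou's lemma and Lemma 1(a) give both limits in the proposition, with

$$c_S=2\sqrt S\left(\int_{(0,1)^S}\prod_s\sqrt{k_s(t)}\,dt\right)^{1/S}.$$

For $S=1$, we have $k_1(t)=\lfloor1/t\rfloor$ almost everywhere, so $c_1=2\gamma$.

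It remains to let $S\to\infty$. Let $t_1,t_2,\dots$ be independent with density $1/(2\sqrt t)$ on $(0,1)$. The last integral equals $E\prod_s2\sqrt{t_sk_s}$. Jensen's inequality and symmetry give

$$c_S\ge4\exp\{\tfrac12E\ln(St_1k_1)\}.\tag{9}$$

For fixed values of the $t_s$,

$$Sk_1=\sum_{j\ge1}E\left[\frac{w_j(r_{j-1}-t_1)}{S^{-1}\sum_{s\le S}w_j(r_{j-1}-t_s)}\right],$$

where a term is zero if the process has stopped. Almost surely, the empirical law of $t_1,\dots,t_S$ converges weakly to their common law. The first round is uniform, and $w_j$ is continuous for $j\ge2$. By induction, each $r_j$ then converges in distribution to $\bar r_j>0$, where $\bar r_0=1$ and the decrement in round $j$, given $\bar r_{j-1}=r$, has density

$$f_j(t\mid r)=\frac{t^{-1/2}(r-t)^{(j-1)/2}}{r^{j/2}\,{\rm Beta}(\frac12,\frac{j+1}2)},\qquad0<t<r .$$

Fatou's lemma gives, almost surely,

$$\liminf_{S\to\infty}Sk_1\ge2\sqrt{t_1}\sum_jEf_j(t_1\mid\bar r_{j-1}).$$

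We claim that, for almost every $t\in(0,1)$,

$$\sum_jEf_j(t\mid\bar r_{j-1})=\frac1{2t^{3/2}}.\tag{10}$$

For fixed $r$, the product $(r-t')f_j(t'\mid r)f_{j+1}(t\mid r-t')$ is a constant multiple of $(tt')^{-1/2}(r-t-t')_+^{j/2}$. It is thus symmetric in $t$ and $t'$, and its integral over $t'$ is $(r-t)f_j(t\mid r)$. Writing $Q_j(t)=E[\bar r_{j-1}f_j(t\mid\bar r_{j-1})]$, we obtain

$$Q_j(t)-Q_{j+1}(t)=t\,Ef_j(t\mid\bar r_{j-1}).$$

Here $Q_1(t)=1/(2\sqrt t)$, while

$$\int_0^1Q_{J+1}(t)\,dt=E\bar r_J=\prod_{j=1}^J\frac{j+1}{j+2}\to0.$$

Summing over $j$ proves (10).

Hence $\liminf St_1k_1\ge1$ almost surely. Since $\ln(St_1k_1)\ge\ln t_1$, which is integrable, Fatou's lemma applies in (9) and gives $\liminf c_S\ge4$. $\square$

*The Largest Complexity of a Tree of Given Size*

Let $M_{\rm NML}(N,S,\kappa)$ be the supremum of $C_{\rm NML}(N)$ over BMPT models with $S$ parameters and at most $\kappa S$ leaves. Define $M_{\rm FIA}$ in the same way over identified models.

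**Proposition 3.** *Let $M$ be either $M_{\rm NML}$ or $M_{\rm FIA}$, and put $\Delta=\{M(N,S,\kappa)-F(N,S,\kappa)\}/S$.*

*(a) For all $N\ge S\ge1$ and $\kappa\ge3$, $|\Delta|\le C$.*

*(b) As $\min\{S,\kappa,N/S\}\to\infty$, $\Delta\to0$.*

*(c) As $\min\{\kappa,N/S\}\to\infty$, $\ln(\gamma/2)-o(1)\le\Delta\le o(1)$, uniformly in $S$.*

*(d) For $S=1$, as $\min\{\kappa,N\}\to\infty$, $\Delta\to\ln(\gamma/2)\approx-0.073$.*

*Proof.* The upper bounds in (a), (b) and (c) follow from Proposition 1.

For the lower bounds, take resolved trees $\mathcal T_q$ with at most $\kappa$ leaves each and with disjoint parameter sets of sizes $S_q\ge1$, where $\sum S_q=S$. Join them by constant nodes that select $\mathcal T_q$ with probability $S_q/S$. The result has at most $\kappa S$ leaves, and by (4),

$$V=\prod_q(S_q/S)^{S_q/2}V_q.\tag{11}$$

By (3), $Z(N)=E\prod_qZ_q(N_q)$, where $(N_q)$ is the multinomial allocation of the sample. We make the allocation independent by Poisson sampling, as in Acharya, Jafarpour, Orlitsky and Suresh (2014). Put $\nu_q=NS_q/S$, let $P_q$ be independent Poisson variables with means $(1-\epsilon)\nu_q$, and let $P=\sum P_q$. Monotonicity of $Z$ gives

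$$Z(N)\ge E[Z(P)1\{P\le N\}]\ge\prod_qE[Z_q(P_q)1\{P_q\le\nu_q\}].\tag{12}$$

For (a), take every $S_q=1$ and let $\ell=\lfloor\kappa\rfloor\ge3$. Let $\mathcal T_q$ be the truncated geometric tree, which tosses its coin until the first upper outcome, at most $\ell-1$ times. For $1/\ell\le\theta\le1/2$, a path contains both outcomes with probability

$$(1-\theta)\{1-(1-\theta)^{\ell-2}\}\ge\tfrac12(1-e^{-1/3})>\tfrac18,$$

and such a path has $\rho(a,b)\ge1/2$. In a sample of size $l\ge1$, at least $l/16$ paths are of this kind with probability at least $1/16$. The interval of $\theta$ has length $\ln(\ell-1)\ge c\ln\kappa$ in the coordinate $x$. Thus (4) and Lemma 1(a) give

$$V_q\ge c\ln\kappa,\qquad Z_q(l)\ge c\sqrt l\,\ln\kappa.$$

With $\epsilon=1/2$, the probability that $\nu_q/4\le P_q\le\nu_q$ is bounded away from zero for $\nu_q\ge1$. Now (11) and (12) prove (a).

For (b), fix a small $\epsilon>0$ and choose $S_0$ such that $c_{S'}>4-\epsilon$ for all $S'\ge S_0$. Write $S\ge S_0$ as a sum of integers $S_q\in[S_0,2S_0)$ and take $\mathcal T_q=\mathcal P_{S_q,\kappa}$. Only finitely many values of $S_q$ are possible, so Proposition 2 applies uniformly. For large $N/S$, each $P_q$ lies in $[(1-2\epsilon)\nu_q,\nu_q]$ with probability at least $1-\epsilon$. For large $\kappa$ and $N/S$, therefore,

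$$V^{1/S}\ge\frac{(4-\epsilon)\ln\kappa}{\sqrt S},\qquad Z(N)^{1/S}\ge(1-\epsilon)(4-\epsilon)\sqrt{\frac{(1-2\epsilon)N}{2\pi S}}\,\ln\kappa .$$

Letting $\epsilon\to0$ proves (b). The same argument with all $S_q=1$ and $c_1=2\gamma$ proves (c).

For (d), only the upper bound remains. Consider a resolved tree with one parameter and at most $\kappa$ leaves. A leaf with $a\ge j$ has probability at most $\theta^j$, so $Ea\le\sum_{j\ge1}\min(1,\kappa\theta^j)$. The analogous bound holds for $Eb$. By (4), $I_1\le\min(Ea,Eb)$. Substituting $|x|=t\ln\kappa$, so that $\min(\theta,1-\theta)\le\kappa^{-t}$, gives

$$V\le2\ln\kappa\int_0^\infty\Big\{\sum_{j\ge1}\min(1,\kappa^{1-jt})\Big\}^{1/2}dt .$$

The integrand decreases to $\sqrt{\lfloor1/t\rfloor}$ as $\kappa\to\infty$. At $\kappa=3$ it is $O(t^{-1/2})$ near zero and decays exponentially at infinity. Dominated convergence gives $V\le(2\gamma+o(1))\ln\kappa$, uniformly over the trees. Lemma 1(c) transfers this bound to $Z(N)$. $\square$

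Proposition 3 also shows that (5) is optimal for every base model $\mathcal A$. Attach one tree $\mathcal B$ with new parameters to all categories of $\mathcal A$, keeping the categories of the copies distinct. The likelihood factors, so $Z_{\mathcal C}=Z_{\mathcal A}Z_{\mathcal B}$ (WMB, Proposition 7). The largest increase possible under the hypotheses of Proposition 1 is therefore at least $M_{\rm NML}$. Together with (5), this shows that (a), (b) and (c) hold for that increase as well.

## Computational Issues

WMB evaluate $V$ by importance sampling. Their Proposition 9 bounds the integrand by a model-dependent multiple of a product of Beta$(\frac12,\frac12)$ densities. The entropy argument used above gives an envelope with explicit constants.

**Proposition 4.** *Every BMPT model with $S$ parameters and $n$ leaves satisfies*

$$|\mathbf I(\theta)|\le\left(\frac{1+\ln n}S\right)^S\prod_s\frac1{\theta_s(1-\theta_s)\{h(\theta_s)+1/n\}},$$

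*and consequently*

$$V\le\left(\frac{1+\ln n}S\right)^{S/2}\left(4\sqrt{\ln n}+4\right)^S .$$

*Proof.* Resolve the model and put $e_s=E(a_s+b_s)$. Then $|\mathbf I(\theta)|=\prod_se_s/\{\theta_s(1-\theta_s)\}$. By the chain rule for entropy, $\sum_se_sh(\theta_s)$ is at most the entropy of the leaf, which is at most $\ln n$. Also $\sum_se_s\le n$. Apply the arithmetic–geometric mean inequality to the numbers $e_s\{h(\theta_s)+1/n\}$, and then integrate using (15) with $m=n$. $\square$

The normalized square root of this envelope is a product density. Used as a proposal distribution, it makes every importance weight at most the stated bound on $V$.

## Conclusions

Attaching trees with $S$ distinct parameters and load at most $\kappa$ raises NML complexity by at most $F(N,S,\kappa)+O(S)$, however many trees there are and however they share parameters (Proposition 1). This amount is attainable from every base model, and the constant 4 in $F$ is exact for large models (Propositions 2 and 3). Reusing parameters can thus add $\ln\ln\kappa+O(1)$ to the complexity per parameter, and no more.

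These are worst-case results. The extremal trees have many categories, and for a particular model the bounds (1) and (2) may be smaller. We have not treated $N<S$ or estimated the absolute constant in (5). For fixed $S\ge2$, Proposition 3 locates the constant term within $0.073$ per parameter, and its exact value remains open.

## Appendix: Three Lemmas

Lemma 1 connects $Z$ with $V$. Lemma 2 bounds a maximized Bernoulli likelihood by a mixture when part of the counts is known in advance. Lemma 3 divides a tree into pieces and controls the part of a path that lies in the last piece.

**Lemma 1.** *Put $\Phi(r)=\sqrt{r/(2\pi)}\,e^{-1/(12r)}$ for $r>0$, and $\Phi(0)=0$. Every resolved model with $S$ parameters satisfies:*

*(a) $Z(N)\ge\int_{\mathbb R^S}E_\theta\prod_s\Phi(\rho(A_s,B_s))\,dx$;*

*(b) $V\le\liminf_{N\to\infty}(2\pi/N)^{S/2}Z(N)$;*

*(c) if $S=1$, then $Z(N)\le2+V\sqrt{N/(2\pi)}$.*

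*Proof.* For $A,B\ge1$, we have $\int\theta^A(1-\theta)^Bdx={\rm Beta}(A,B)$. In Stirling's formula $\Gamma(v)=\sqrt{2\pi}\,v^{v-1/2}e^{-v+\zeta(v)}$, the remainder $\zeta$ is decreasing and lies between $0$ and $1/(12v)$. Since $1/A+1/B=1/\rho(A,B)$,

$$\Phi(\rho(A,B))\le\frac{g(A,B)}{{\rm Beta}(A,B)}\le\sqrt{\frac{\rho(A,B)}{2\pi}}.$$

Inserting the left inequality in (3), and dropping samples with some $A_sB_s=0$, gives (a). By (4) and the law of large numbers, $\rho(A_s,B_s)/N\to I_s$ almost surely, so Fatou's lemma gives (b).

For (c), the samples with $A=0$ contribute $\lim_{\theta\to0}P_\theta(A=0)\le1$, and likewise those with $B=0$. The others contribute at most $\int E\sqrt{\rho(A,B)/(2\pi)}\,dx$. By concavity and (4), this is at most $V\sqrt{N/(2\pi)}$. $\square$

The next proof starts from the Beta$(\frac12,\frac12)$ mixture of Krichevsky and Trofimov (1981).

**Lemma 2.** *Let $\alpha,\beta\ge0$ be integers, and let $m\ge2$, $u\ge1$ and $0<\delta\le1$. There is a measure $\mu$ on $(0,1)$ of mass at most*

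$$W=\left(4\sqrt{\ln m}+4\right)\sqrt{\frac u{2\pi}}+Cu^{1/4}(\ln m)^{3/4}+\frac{C\sqrt u}\delta$$

*such that, for all integers $A',B'\ge0$,*

$$g(\alpha+A',\beta+B')\le\int\theta^{\alpha+A'}(1-\theta)^{\beta+B'}\,\frac{u+Y}{2u}\,\mu(d\theta).$$

*Here $Y=X+\delta R$, where $X=(A'+B'+1)\{h(\theta)+1/m\}$ and $R=R(\theta)=A'(1-\theta)+B'\theta$.*

*Proof.* Write $A=\alpha+A'$, $B=\beta+B'$, $T=A+B$ and $T_0=\alpha+\beta$. Put $\mathcal L=\theta^A(1-\theta)^B$ and $w=(T+1)\theta(1-\theta)$.

Stirling's formula gives

$$\frac{\sqrt{2\pi}\,A^Ae^{-A}}{\Gamma(A+\frac12)}\le1+\frac C{1+A},\qquad T!\le\sqrt{2\pi(T+1)}\,T^Te^{-T}.$$

Since $\int\mathcal L\sqrt w\,dx=\sqrt{T+1}\,{\rm Beta}(A+\frac12,B+\frac12)$, it follows that

$$g(A,B)\le\left(1+\frac C{1+\min(A,B)}\right)\int\mathcal L\sqrt{\frac w{2\pi}}\,dx .$$

To bound the correction term, suppose by symmetry that $A\le B$. Under the Beta$(A+\frac12,B+\frac12)$ law, $Ew\le A+\frac12$. At least half of the last integral therefore comes from $\{w\le2A+1\}$. On that set, $\sqrt w\le\sqrt{2A+1}\,\min(1,\sqrt w)$. Hence

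$$g(A,B)\le\int\mathcal L\left\{\sqrt{\frac w{2\pi}}+C\min(1,\sqrt w)\right\}dx .$$

The expression in braces is subadditive in $w$. Put $\omega=\theta(1-\theta)/\{h(\theta)+1/m\}$, so that $w=X\omega+T_0\theta(1-\theta)$. Write $\theta=\sin^2(\phi/2)$ with $0<\phi<\pi$, so that $d\phi=\sqrt{\theta(1-\theta)}\,dx$. Using $\min(1,\sqrt v)\le v^{1/4}$, we obtain

$$g(A,B)\le\int\mathcal L\left\{\sqrt{\frac{X\omega}{2\pi}}+C(X\omega)^{1/4}\right\}dx+C\sqrt{T_0}\int\mathcal L\,d\phi.\tag{13}$$

For the first integral in (13), use

$$\sqrt{\frac{X\omega}{2\pi}}+C(X\omega)^{1/4}\le\frac{u+X}{2u}\left\{\sqrt{\frac{u\omega}{2\pi}}+2C(u\omega)^{1/4}\right\}.\tag{14}$$

We have $h(\theta)\ge|x|\min(\theta,1-\theta)$, and so $\omega\le\min(1/|x|,\,me^{-|x|})$. Splitting the integrals at $|x|=\ln m$ gives

$$\int\sqrt\omega\,dx\le4\sqrt{\ln m}+4,\qquad\int\omega^{1/4}dx\le C(\ln m)^{3/4}.\tag{15}$$

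The braces on the right of (14), multiplied by $dx$, define the first part of $\mu$. Its mass is bounded by the first two terms of $W$.

If $T_0=0$, the proof is complete. Otherwise let $\hat\phi$ and $\phi_0$ be the angles of $\hat\theta=A/T$ and $\theta_0=\alpha/T_0$. As a function of $\phi$, $U=-\ln\mathcal L$ satisfies $U'(\hat\phi)=0$ and $U''\ge T/2$, also when $\hat\phi$ is an endpoint. Integration by parts gives

$$\frac T2\int(\phi-\hat\phi)^2\mathcal L\,d\phi\le\int(\phi-\hat\phi)U'\mathcal L\,d\phi\le\int\mathcal L\,d\phi .$$

Thus at least half of $\int\mathcal L\,d\phi$ comes from the set $\{T(\phi-\hat\phi)^2\le4\}$.

On this set, $\hat\theta\le2\theta+2/T$ and $1-\hat\theta\le2(1-\theta)+2/T$, because sine and cosine are 1-Lipschitz. So $R(\hat\theta)\le2R(\theta)+2$. Moreover,

$$\frac{T_0(\hat\phi-\phi_0)^2}{\pi^2}\le T_0\sin^2\frac{\hat\phi-\phi_0}2\le T_0|\hat\theta-\theta_0|=|A'(1-\hat\theta)-B'\hat\theta|\le R(\hat\theta).$$

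On the same set, therefore,

$$T_0(\phi-\phi_0)^2\le8+2\pi^2\{2R(\theta)+2\}\le48\{1+R(\theta)\}.$$

The indicator of the set is then at most $49(u+R)/\{u+T_0(\phi-\phi_0)^2\}$. Since $u+R\le(u+Y)/\delta$, the last term of (13) is at most

$$\int\mathcal L\,\frac{u+Y}{2u}\cdot\frac{Cu\sqrt{T_0}}{\delta\{u+T_0(\phi-\phi_0)^2\}}\,d\phi .$$

The final fraction, multiplied by $d\phi$, defines the second part of $\mu$. It does not depend on $A'$ or $B'$, and its mass is at most $C\sqrt u/\delta$. $\square$

The partition in the last lemma is a standard device in tree algorithms (compare Frederickson, 1985). The passage from conditional means to moments is the argument of Khas'minskii (1959).

**Lemma 3.** *Let $m\ge2$ be an integer. In a full binary tree with $n$ leaves, one can mark the root and some nonterminal nodes so that the following hold.*

*(a) There are at most $2n/m$ nonroot marks, and none if $n\le m$.*

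*(b) Call the path from a nonroot mark to its nearest marked proper ancestor its link. Distinct links have no edge in common.*

*(c) For arbitrary branching probabilities and $0<\delta\le1$, give a step of probability $p$ the cost $h(p)+1/m+\delta(1-p)$. The total cost $Y$ of a random path after its last marked node satisfies $EY^k\le k!H^k$ for all integers $k\ge1$, where $H=(1+\delta)\ln(2m)+9$.*

*Proof.* The *piece* of a nonterminal node consists of that node and the nonterminal descendants that can be reached without entering another marked node. Working from the leaves toward the root, mark a node whenever its piece has at least $m$ nodes. Mark the root in any case.

Every piece now has at most $2m-1$ nodes. Pieces of marked nodes are disjoint, so there are at most $n/m$ nonroot marks, and none if $n\le m$. Also mark the nearest common ancestor of every pair of marks. This at most doubles the number of nonroot marks and enlarges no piece, which proves (a).

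The marks are now closed under nearest common ancestors. If the links of $v$ and $v'$ shared an edge, their nearest common ancestor would be a marked node lying beyond that edge on both links. It would have to equal both $v$ and $v'$. This proves (b).

For (c), condition on the last marked node being $v_0$. The rest of the path is a Markov chain that takes at most $2m$ steps and ends in one of at most $2m$ leaves. Call a node *free* if neither it nor any descendant is marked. Every node $v\ne v_0$ of the piece has a free child, since otherwise it would be the nearest common ancestor of two marks.

Let $p_v$ and $q_v$ be the original and conditional probabilities of moving to a chosen free child. Then $q_v$ equals $p_v$ divided by the probability of meeting no further mark from $v$, so $q_v\ge p_v$. There are two cases.

If both children are free, then $q_v=p_v$. Since $2p(1-p)\le h(p)$, the expected cost of the step from $v$ is at most $(1+\delta)h(q_v)+1/m$.

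If only one child is free, we use $h(p_v)\le h(q_v)+2q_v$. This follows from monotonicity of $h$ when $q_v\le1/2$, and from $h\le\ln2$ otherwise. Also $q_v(1-p_v)+(1-q_v)p_v\le2q_v$. The expected cost is thus at most $h(q_v)+4q_v+1/m$.

Now start from any node $v\neq v_0$ of the piece. The expected sum of $h(q)$ along the path is the entropy of the final leaf, which is at most $\ln(2m)$. The expected sum of $q$ over nodes with only one free child is at most 1, because the path moves from such a node to its free child at most once. The expected remaining cost is therefore at most $(1+\delta)\ln(2m)+6$.

Let $Y_i$ be the cost from step $i$ onward, counting steps from $v_0$, and let $\mathcal F_i$ be the history through step $i$. A single step costs less than 3, so $E(Y_i\mid\mathcal F_i)\le H$. By convexity,

$$Y_i^k\le k\sum_{j\ge i}(Y_j-Y_{j+1})\,Y_j^{k-1},$$

and $Y_j-Y_{j+1}$ is $\mathcal F_j$-measurable. Induction on $k$ gives $E(Y_i^k\mid\mathcal F_i)\le k!H^k$. Taking $i=1$ and averaging over the first step and over $v_0$ proves (c). $\square$
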